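# STABILITY OF EXACT SOLUTIONS TO NONCONVEX PIECEWISE LINEAR STOCHASTIC PROGRAMS ON AVERAGE OVER THE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic programs with a linear cost term and a nonconvex integrand are studied on a compact, possibly mixed-integer, feasible set in $\mathbb R^m$. The integrand is assumed to be continuous and piecewise linear in the decision, with a bounded number of pieces and an integrable Lipschitz constant. It is shown that, on average over the cost vector, the set of exact global minimizers moves by $O(\delta\log^{m-1}(1/\delta))$ when the probability distribution is perturbed by $\delta$ in a transport distance generated by the integrand. No growth, uniqueness, or density condition is needed. The order is optimal for $m\le2$, and at least one logarithm is necessary for every $m\ge2$. The result applies to two-stage mixed-integer linear programs with random recourse, provided that the integer variables are bounded and the continuous variables alone ensure relatively complete recourse. Under a Lipschitz condition on the dual feasible sets, it yields estimates in Fortet–Mourier metrics and convergence rates for discrete approximations.

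**Key words.** stochastic programming, quantitative stability, global minimizers, probability metrics, mixed-integer two-stage models, random recourse

**AMS subject classifications.** 90C15, 90C31, 90C11

## 1. Introduction.

A stochastic program selects a decision before the random data are observed. It does so on the basis of a probability distribution that has usually been estimated or discretized. Many such models can be written as

$$\min\{cx+F_P(x):x\in X\},\qquad F_P(x):=\int_\Xi f_0(\xi,x)\,P(d\xi),\tag{1.1}$$

where $c\in\mathbb R^m$, the set $X\subset\mathbb R^m$ is compact and has more than one point, $\Xi\subset\mathbb R^s$ is closed, and $P$ is a Borel probability measure on $\Xi$. We assume throughout that there is a number $k$ such that

- for each $x\in X$, the function $f_0(\cdot,x)$ is real-valued and Borel measurable, and
- for each $\xi\in\Xi$, the function $f_0(\xi,\cdot)$ is *$k$-piecewise linear*: $X$ is the union of at most $k$ polytopes, each given by at most $k$ linear inequalities, on each of which $f_0(\xi,\cdot)$ is affine.

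The polytopes may depend on $\xi$. The function $f_0(\xi,\cdot)$ is continuous, but neither it nor $X$ has to be convex. In general, $F_P$ is not piecewise linear and may have infinitely many local minimizers. For $\varepsilon\ge0$ we write

$$\begin{aligned}v(P,c)&:=\min\{cx+F_P(x):x\in X\},\\ S_\varepsilon(P,c)&:=\{x\in X:cx+F_P(x)\le v(P,c)+\varepsilon\},\\ S(P,c)&:=S_0(P,c).\end{aligned}$$

Practitioners have long observed that solutions react mildly to small changes of $P$. The theory, surveyed in [10], supports this observation only in part. For convex two-stage models with a strongly convex expected recourse function, solution sets are Hölder continuous with exponent $1/2$ in the Wasserstein metric, and this exponent is sharp [11]; see [4] for risk averse models. Lipschitz estimates are known under growth conditions, for distances that compare derivatives of the objectives [12, 17]. Römisch and Wets [14] dispensed with growth conditions by passing to $\varepsilon$-approximate solutions, and they admitted random recourse. Their Lipschitz constant is of order $1/\varepsilon$, and convexity is essential to it: if $X=\{0,1\}$, the set $S_\varepsilon(\cdot,c)$ can jump for every $\varepsilon$. For mixed-integer models, rates are available for optimal values [13, 16], while the estimates for solutions involve a growth function that is rarely known.

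In the present paper, we return to exact solutions and ask how they behave for typical costs $c$. Let $\mathbb B$ be the Euclidean unit ball, $d_H$ the Pompeiu–Hausdorff distance, and $\operatorname{av}_{c\in E}$ the Lebesgue mean over a set $E$. Suppose that the mean Lipschitz constants of $f_0(\xi,\cdot)$ under $P$ and $Q$ add up to at most $\Lambda$. Suppose also that $P$ and $Q$ are within distance $\delta\le\Lambda\operatorname{diam}X$ in the transport distance (2.1) below. Our main result is the estimate

$$\operatorname*{av}_{c\in\Lambda\mathbb B}\,d_H\big(S(P,c),S(Q,c)\big)\le C(m,k)\,\frac{\delta}{\Lambda}\Big(1+\log\frac{\Lambda\operatorname{diam}X}{\delta}\Big)^{m-1}.\tag{1.2}$$

If $f_0$ is Lipschitz continuous in $\xi$, uniformly in $x$, then $\delta$ may be taken proportional to the Wasserstein distance. Thus, on average and up to logarithms, global minimizers are as stable as optimal values. The constant does not depend on the number of scenarios or on the shape of $F_P$.

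Averaging over linear perturbations is an established device, and two general estimates are closest to (1.2). The first is the $L_1$ stability of gradients of convex functions, due to Chazal, Cohen-Steiner, and Mérigot [3]. Applied to $v(P,\cdot)$ and $v(Q,\cdot)$, it gives the order $\sqrt\delta$. The second comes from the analysis of perturbed-leader methods [1, 18]. It gives a bound that is linear in the Lipschitz constant of $F_Q-F_P$. That constant tends to zero for empirical measures under suitable definability conditions [19], but transport distances do not control it. For instance, $|x-\xi|-|x-\xi'|$ has Lipschitz constant $2$ whenever $\xi\ne\xi'$. Generic regularity of semialgebraic problems [5] does not yield (1.2) either, since $F_P$ need not be semialgebraic and the constants have to be uniform in $P$.

The proof rests on the following observation. A small displacement of $\xi$ changes the integrand by a function whose steep parts lie along boundedly many hyperplanes. We therefore estimate how often a global minimizer crosses a hyperplane as $c$ varies. Slicing parallel to the hyperplane reduces this to the same question in one dimension less, at the price of one logarithm.

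Section 2 contains the proof of (1.2). In section 3 we show that the averaging, the continuity of the integrand, the bound on the number of pieces, and one logarithm are all necessary. Sections 4 and 5 treat two-stage mixed-integer models and their discrete approximations.

## 2. Quantitative stability.

Let $|\cdot|$ denote the Euclidean norm and $L(\xi)$ the Lipschitz constant of $f_0(\xi,\cdot)$ on $X$. Put

$$\kappa(\xi,\xi'):=\max_{x\in X}\big(f_0(\xi',x)-f_0(\xi,x)\big)-\min_{x\in X}\big(f_0(\xi',x)-f_0(\xi,x)\big).$$

Both $L$ and $\kappa$ can be computed on a countable dense subset of $X$, so they are measurable. Let $\mathcal P_{\mathcal F}$ be the set of probability measures for which $L$ and the functions $f_0(\cdot,x)$, $x\in X$, are integrable. For $P,Q\in\mathcal P_{\mathcal F}$ we define

$$\ell_\kappa(P,Q):=\inf\Big\{\int_{\Xi\times\Xi}\kappa\,d\pi:\ \pi\text{ has marginals }P\text{ and }Q\Big\}.\tag{2.1}$$

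Transport costs derived from the optimization problem are used in [2, 8] for scenario reduction and for the stability of optimal values.

The function $v(P,\cdot)$ is concave, and every element of $S(P,c)$ is a supergradient of it at $c$. Hence

$$S(P,c)=\{\nabla v(P,c)\}\quad\text{for almost every }c.\tag{2.2}$$

The same argument gives almost everywhere uniqueness in the auxiliary problems below. When a particular minimizer is needed, we take the lexicographically smallest one, which is a Borel function of the parameters.

We begin in dimension one. For a nondecreasing Lipschitz function $\psi$ on $\mathbb R$, let

$$\psi^*(a):=\sup\Big\{\frac{\psi(t)-\psi(s)}{t-s}:\ s\le a\le t,\ s<t\Big\}$$

be the Hardy–Littlewood maximal function of $\psi'$. The next lemma is a weighted form of the $L_1$ contraction property of isotonic regression (cf. [9]). The weight enters as in the inequality of Fefferman and Stein [7].

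**LEMMA 2.1.** *Let $V_0,V_1$ be Lipschitz functions on a compact interval $J$, and let $a_i(\lambda)$ minimize $V_i(a)+\lambda a$ over $J$. Then, for every nondecreasing Lipschitz function $\psi$,*

$$\int_{\mathbb R}|\psi(a_1(\lambda))-\psi(a_0(\lambda))|\,d\lambda\le\int_J|V_1'(a)-V_0'(a)|\,\psi^*(a)\,da.$$

*Proof.* First restrict both minimizations to a finite grid $\Gamma\subset J$ that contains the endpoints of $J$. Put $E:=V_1-V_0$ and $V_\tau:=V_0+\tau E$. For $b\in J\setminus\Gamma$, the slope at $b$ of the lower convex envelope of $V_\tau|_\Gamma$ is

$$p_\tau(b)=\min_{t\in\Gamma,\,t>b}\ \max_{s\in\Gamma,\,s<b}\frac{V_\tau(t)-V_\tau(s)}{t-s}.$$

If $\lambda\ne-p_i(b)$, then $a_i(\lambda)>b$ holds exactly when $\lambda<-p_i(b)$. By Fubini's theorem,

$$\int_{\mathbb R}|\psi(a_1(\lambda))-\psi(a_0(\lambda))|\,d\lambda=\int_J\psi'(b)\,|p_1(b)-p_0(b)|\,db.\tag{2.3}$$

The function $\tau\mapsto p_\tau(b)$ is a continuous selection of finitely many difference quotients, each affine in $\tau$. Exclude the finitely many $\tau$ at which two distinct ones among these affine functions meet. For every other $\tau$ we have

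$$\partial_\tau p_\tau(b)=\frac{E(t)-E(s)}{t-s},$$

where $[s,t]$ is the maximal interval containing $b$ on which the envelope is affine. These intervals partition $J$ up to endpoints. Therefore

$$\int_J\psi'(b)\,|\partial_\tau p_\tau(b)|\,db=\sum_{[s,t]}\frac{\psi(t)-\psi(s)}{t-s}\,|E(t)-E(s)|\le\int_J|E'|\,\psi^*\,da.$$

Integration over $\tau\in[0,1]$ and (2.3) prove the assertion for the grid.

For almost every $\lambda$, the minimizers over $J$ are unique, and the grid minimizers converge to them as the mesh size tends to zero. Fatou's lemma completes the proof. ∎

For $\sigma>0$, a *$\sigma$-ridge* on $\mathbb R^n$ is a function $\chi(x)=\psi(ex)$, where $e$ is a unit vector and $\psi:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz with constant $1/\sigma$. A scalar or vector-valued function $g$ is called *$(A,\sigma)$-controlled* if there are finitely many $\sigma$-ridges $\chi_i$ and weights $w_i\ge0$ with $\sum_iw_i\le A$ such that

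$$|g(x)-g(y)|\le\sum_iw_i\,|\chi_i(x)-\chi_i(y)|\qquad\text{for all }x,y.$$

The restriction of a $\sigma$-ridge to an affine subspace is a $\sigma$-ridge. Hence control is inherited by such restrictions. The constants $A$ add up under sums of functions.

**PROPOSITION 2.2.** *Let $0<\sigma\le\rho$. Let $F\in C^1(\mathbb R^n)$ be such that $|\nabla F|\le A$, the gradient $\nabla F$ is $(A,\sigma)$-controlled, and*

$$F(x)\ge F(0)+2(|x|-\rho)\qquad\text{for all }x.\tag{2.4}$$

*For $c\in\mathbb B$, let $x(c)$ minimize $F(x)+cx$ over $\mathbb R^n$. Then, for every $\sigma$-ridge $\chi$ and every $z\in\mathbb R^n$,*

$$\int_{\mathbb B_z}|\chi(x(c+z))-\chi(x(c))|\,dc\le C(n,A)\,|z|\,\Big(1+\log\frac\rho\sigma\Big)^{n-1},$$

*where $\mathbb B_z:=\mathbb B\cap(\mathbb B-z)$.*

*Proof.* By (2.4), minimizers exist and satisfy $|x(c)|\le2\rho$. If $n=1$, then $c\mapsto\chi(x(c))$ is monotone with values in $[0,1]$, and the integral is at most $|z|$.

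Let $n\ge2$, assume the assertion in dimension $n-1$, and put $N:=1+\log(\rho/\sigma)$. After a rotation we may write

$$x=(y,a),\qquad c=(c',\lambda),\qquad z=(z',z_n),\qquad \chi(x)=\psi(a).$$

Let $J:=[-2\rho,2\rho]$, and let $\mathbb B'$ be the unit ball of $\mathbb R^{n-1}$. For $a\in J$ we have $F(0,0)\ge F(0,a)-2A\rho$. Thus $F(\cdot,a)$ satisfies the hypotheses in dimension $n-1$, with $(1+A)\rho$ in place of $\rho$. For $c'\in\mathbb B'$, define

$$V(c',a):=\min_y\{F(y,a)+c'y\},$$

and let $y_a(c')$ be a minimizer. The function $V(c',\cdot)$ is Lipschitz. It is majorized by $F(y_a(c'),\cdot)+c'y_a(c')$, with equality at $a$. Consequently,

$$\partial_aV(c',a)=\partial_aF(y_a(c'),a)\qquad\text{for almost every }a.$$

Let $c\in\mathbb B_z$, so that $c'\in\mathbb B'_{z'}$. The last component of $x(c)$ minimizes $V(c',a)+\lambda a$ over $J$. The last component of $x(c+z)$ minimizes $V(c'+z',a)+z_na+\lambda a$ over $J$. We apply Lemma 2.1 for each fixed $c'$ and integrate over $c'$. The integral in the assertion is then at most

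$$\int_J\psi^*(a)\int_{\mathbb B'_{z'}}\Big(|z_n|+\big|\partial_aF(y_a(c'+z'),a)-\partial_aF(y_a(c'),a)\big|\Big)\,dc'\,da.\tag{2.5}$$

For fixed $a$, the function $\partial_aF(\cdot,a)$ is $(A,\sigma)$-controlled on $\mathbb R^{n-1}$. We apply the induction hypothesis to each of its controlling ridges. This bounds the inner integral in (2.5) by

$$\operatorname{vol}(\mathbb B')\,|z_n|+A\,C(n-1,A)\,|z'|\,\big(N+\log(1+A)\big)^{n-2}.$$

Finally, $\psi^*\le1/\sigma$ and $\int\psi'\le1$. By the Hardy–Littlewood inequality on the line, the set $\{\psi^*>t\}$ has measure at most $2/t$. Hence

$$\int_J\psi^*\,da\le\int_0^{1/\sigma}\min\{4\rho,\,2/t\}\,dt=2+2\log\frac{2\rho}\sigma\le4N.$$

Inserting both bounds into (2.5) completes the induction. ∎

Controlled functions arise by smoothing. Let $U$ be a standard Gaussian vector in $\mathbb R^m$, and write $\varphi^\sigma(x):=\mathbb E\,\varphi(x+\sigma U)$. A continuous function on $\mathbb R^m$ is called a *$p$-selection* if it agrees at every point with one of $p$ given affine functions.

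**LEMMA 2.3.** *Let $\varphi$ be a $p$-selection.*

(a) *If $\varphi$ has Lipschitz constant $M$, then $\nabla\varphi^\sigma$ is $(p^2M,\sigma)$-controlled.*

(b) *If $\varphi$ takes its values in $[\alpha,\beta]$, then $\varphi^\sigma$ is $(p(\beta-\alpha),\sigma)$-controlled.*

*Proof.* Let $\chi(x)=\psi(ex)$, where $|e|=1$ and $\psi:\mathbb R\to[0,1]$ is nondecreasing but not necessarily continuous. Then $\chi^\sigma$ is a $\sigma$-ridge, since the density of $\sigma eU$ is bounded by $1/\sigma$. The difference $\chi(x+\sigma U)-\chi(y+\sigma U)$ has a constant sign, so

$$\mathbb E\,|\chi(x+\sigma U)-\chi(y+\sigma U)|=|\chi^\sigma(x)-\chi^\sigma(y)|.\tag{2.6}$$

Let $l_1,\dots,l_p$ be the affine functions, which we may assume to be distinct.

(a) At most $p^2/2$ of the sets $\{l_i=l_j\}$ are hyperplanes. On each component of their complement, $\varphi$ is affine. For $x,y$ outside these hyperplanes,

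$$|\nabla\varphi(x)-\nabla\varphi(y)|\le2M\sum_H|\mathbf 1_H(x)-\mathbf 1_H(y)|,$$

where $H$ runs through one half-space for each hyperplane. Replace $x,y$ by $x+\sigma U,\,y+\sigma U$, take expectations, and use (2.6).

(b) Every value between $\varphi(x)$ and $\varphi(y)$ is attained by some $l_i$ on the segment $[x,y]$. It therefore lies between $l_i(x)$ and $l_i(y)$. With $\bar l_i$ denoting the truncation of $l_i$ to $[\alpha,\beta]$, this gives

$$|\varphi(x)-\varphi(y)|\le\sum_i|\bar l_i(x)-\bar l_i(y)|.$$

If $\beta>\alpha$, apply (2.6) to the functions $(\bar l_i-\alpha)/(\beta-\alpha)$. The case $\beta=\alpha$ is trivial. ∎

We can now prove the main result.

**THEOREM 2.4.** *Let $f_0$ satisfy the assumptions of section 1. There is a constant $C$, depending only on $m$ and $k$, with the following property. If $P,Q\in\mathcal P_{\mathcal F}$ and $\Lambda,\delta>0$ satisfy*

$$\int_\Xi L\,d(P+Q)\le\Lambda,\qquad \ell_\kappa(P,Q)\le\delta\le\Lambda\operatorname{diam}X,$$

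*then*

$$\operatorname*{av}_{c\in\Lambda\mathbb B}\,d_H\big(S(P,c),S(Q,c)\big)\le C\,\frac\delta\Lambda\Big(1+\log\frac{\Lambda\operatorname{diam}X}\delta\Big)^{m-1}.\tag{2.7}$$

*Proof.* Throughout, $C$ denotes constants that depend only on $m$ and $k$.

*Step 1: Reductions.* It suffices to treat the case where $P$ and $Q$ have a finitely supported coupling $\pi$ with $\int\kappa\,d\pi\le\delta$. Indeed, in the general case fix $t>1$ and a coupling of cost less than $t\delta$. Consider the empirical measures of an independent sample from this coupling, with marginals $P_n$ and $Q_n$. Almost surely, they satisfy the hypotheses of the special case with $(t\Lambda,t\delta)$ for large $n$.

Moreover, $F_{P_n}\to F_P$ and $F_{Q_n}\to F_Q$ uniformly on $X$. This follows from the law of large numbers on a countable dense subset of $X$, since the Lipschitz constants remain bounded. By (2.2), the minimizers converge for almost every $c$. We pass to the limit by dominated convergence and then let $t\downarrow1$.

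After translating and rescaling $x$, and rescaling the objective, we may also assume that

$$0\in X,\qquad \operatorname{diam}X=\Lambda=1,\qquad 0<\delta\le1.$$

*Step 2: Removal of the constraint.* For the finitely many $\xi$ involved, put

$$\bar f(\xi,x):=\min_{y\in X}\{f_0(\xi,y)+L(\xi)\|x-y\|_1\},\qquad d(x):=\min_{y\in X}\|x-y\|_1.$$

The function $\bar f(\xi,\cdot)$ extends $f_0(\xi,\cdot)$ to $\mathbb R^m$ and has Lipschitz constant $L(\xi)$ with respect to $\|\cdot\|_1$.

On each of the $k$ polytopes, the minimization is a linear program with at most $k+2m$ inequalities, in which $x$ enters only the right-hand side. By duality, its value is a maximum of at most $2^{k+2m}$ affine functions of $x$. Hence $\bar f(\xi,\cdot)$ and $d$ are $p_0$-selections, with $p_0:=k2^{k+2m}$.

Let $g_{\xi\xi'}$ be the truncation of $\bar f(\xi',\cdot)-\bar f(\xi,\cdot)$ to the interval between its minimum and its maximum on $X$. This is a $p$-selection with $p:=p_0^2+2$, and its values lie in an interval of length $\kappa(\xi,\xi')$. For $\tau\in[0,1]$, define

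$$G:=\int g_{\xi\xi'}\,d\pi,\qquad F_\tau:=\int\bar f(\xi,\cdot)\,P(d\xi)+\tau G+4d.$$

On $X$ we have $F_\tau=(1-\tau)F_P+\tau F_Q$.

The first two terms of $F_\tau$ together have Lipschitz constant at most $2$ with respect to $\|\cdot\|_1$. If $y\in X$ is nearest to $x$ in this norm, it follows that

$$F_\tau(x)\ge F_\tau(y)+2|x-y|.$$

Thus, for $c\in\mathbb B$, the minima of $F_0(x)+cx$ and $F_1(x)+cx$ over $\mathbb R^m$ equal $v(P,c)$ and $v(Q,c)$, respectively. Since $|y|\le1$ and $F_\tau(y)\ge F_\tau(0)-1$, we also obtain

$$F_\tau(x)\ge F_\tau(0)+2|x|-3.\tag{2.8}$$

*Step 3: Smoothing.* Let $\sigma:=\delta^2$. The function $F_\tau$ is a finite sum of $p$-selections whose Euclidean Lipschitz constants add up to at most $6\sqrt m$. Hence

$$|F_\tau^\sigma-F_\tau|\le6m\sigma.\tag{2.9}$$

By (2.8), (2.9), and Lemma 2.3(a), each $F_\tau^\sigma$ satisfies the hypotheses of Proposition 2.2 with $A=6\sqrt m\,p^2$ and $\rho=2+6m$. By Lemma 2.3(b), the function $G^\sigma$ is $(p\delta,\sigma)$-controlled.

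For $c\in\mathbb B$, let $v_\tau(c)$ be the minimum of $F_\tau^\sigma(x)+cx$, and let $x_\tau(c)$ be a minimizer. The function $\tau\mapsto v_\tau(c)$ is concave and Lipschitz, with supergradient $G^\sigma(x_\tau(c))$. Therefore

$$\phi(c):=v_1(c)-v_0(c)=\int_0^1G^\sigma(x_\tau(c))\,d\tau.$$

For each $\tau$, we apply Proposition 2.2 to the ridges that control $G^\sigma$. This yields

$$\int_{\mathbb B_z}|\phi(c+z)-\phi(c)|\,dc\le C\,|z|\,\delta\Big(1+\log\frac1\delta\Big)^{m-1}.\tag{2.10}$$

*Step 4: From differences to solutions.* Let $z:=\delta e_j$, where $e_j$ is a coordinate vector, and let $u$ be either $v(P,\cdot)$ or $v(Q,\cdot)$. On every line parallel to $e_j$, the derivative $\partial_ju$ is nonincreasing and varies by at most $\operatorname{diam}X=1$. Hence

$$\int_{\mathbb B}\Big|\partial_ju(c)-\frac{u(c+z)-u(c)}\delta\Big|\,dc\le\int_{\mathbb B}\big(\partial_ju(c)-\partial_ju(c+z)\big)\,dc\le C\delta.$$

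By (2.9), $\phi$ differs from $v(Q,\cdot)-v(P,\cdot)$ by at most $12m\delta^2$ on $\mathbb B$. Furthermore, $\operatorname{vol}(\mathbb B\setminus\mathbb B_z)\le C\delta$, and $|\partial_jv(Q,\cdot)-\partial_jv(P,\cdot)|\le1$. Together these facts give

$$\int_{\mathbb B}|\partial_jv(Q,c)-\partial_jv(P,c)|\,dc\le C\delta+\frac1\delta\int_{\mathbb B_z}|\phi(c+z)-\phi(c)|\,dc.$$

Now insert (2.10), sum over $j$, and use (2.2). ∎

By Markov's inequality, the proportion of costs in $\Lambda\mathbb B$ for which the solution moves by more than $t$ is at most the right-hand side of (2.7) divided by $t$.

The perturbed problem is often solved only up to a tolerance. This adds one term to the estimate.

**COROLLARY 2.5.** *Under the assumptions of Theorem 2.4 and for every $\varepsilon>0$, the mean of $d_H(S(P,c),S_\varepsilon(Q,c))$ over $\Lambda\mathbb B$ is at most the right-hand side of (2.7) plus $C(m)\sqrt{\varepsilon\operatorname{diam}X/\Lambda}$.*

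*Proof.* Let $u:=v(Q,\cdot)$, $r>0$, and $x\in S_\varepsilon(Q,c)$. Then $u(c\pm re_j)\le u(c)+\varepsilon\pm rx_j$. For almost every $c$, concavity gives

$$\partial_ju(c+re_j)-\frac\varepsilon r\le x_j\le\partial_ju(c-re_j)+\frac\varepsilon r.$$

As in Step 4, the mean of $\operatorname{diam}S_\varepsilon(Q,c)$ is therefore at most $C(m)(r\operatorname{diam}X/\Lambda+\varepsilon/r)$. Optimize over $r$, and use $S(Q,c)\subset S_\varepsilon(Q,c)$ together with (2.7). ∎

Since $S(P,c)\subset S_\delta(Q,c)$, the diameter bound in this proof also recovers the known estimate of order $\sqrt\delta$ mentioned in section 1.

## 3. Sharpness of the estimate.

We write $\ell_1$ for the Wasserstein distance, that is, (2.1) with the cost $|\xi-\xi'|$.

*Example* 3.1. Let $X=\Xi=[0,1]$ and $f_0(\xi,x)=\max\{0,x-\xi\}$. Then $\kappa(\xi,\xi')=|\xi-\xi'|$. For $c\in(-1,0)$, the solutions are the $(-c)$-quantiles of $P$. The quantile formula for $\ell_1$ gives

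$$\int_{\mathbb R}d_H(S(P,c),S(Q,c))\,dc=\ell_1(P,Q)=\ell_\kappa(P,Q).$$

Thus the order in (2.7) is exact for $m=1$.

The average cannot be omitted. Let $P$ be uniform, fix any $c\in(-1,0)$, and move the mass of $[-c-\eta,-c+\eta]$ to the right endpoint of this interval. The solution moves by $\eta$, whereas $\ell_1(P,Q)=2\eta^2$.

Nor can $\ell_\kappa$ be replaced by the distance $\max_X|F_P-F_Q|$ used in [14]. Let $P$ be uniform, and let $Q$ be uniform on the midpoints of $N$ equal subintervals. Then that distance equals $1/(8N^2)$, while the integral above equals $1/(4N)$.

*Example* 3.2. Let $I_N$ be the piecewise linear interpolant of $x^2$ on $X=[0,1]$ at the points $j/N$. Then $|I_N-I_{2N}|\le1/(4N^2)$. On a subset of $(-2,0)$ of measure one, the minimizer of $I_{2N}(x)+cx$ is an odd multiple of $1/(2N)$. For almost all these $c$, it lies at distance at least $1/(2N)$ from the minimizer of $I_N(x)+cx$. Taking $I_N$ and $I_{2N}$ as two scenarios shows that the constant in (2.7) must depend on $k$.

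The same functions show that continuity in $x$ is needed. Consider the pure integer recourse function

$$f_0(\xi,x)=\min\{z\in\{0,1\}:z\ge x-\xi\},\qquad \xi,x\in[0,1].$$

Let $P$ and $Q$ have the distribution functions $I_N$ and $I_{2N}$. Then $F_P=I_N$, $F_Q=I_{2N}$, and $\ell_1(P,Q)\le1/(4N^2)$. For this discontinuous integrand, no exponent larger than $1/2$ in $\ell_1$ is possible, even on average.

The next result shows that the logarithm is not an artifact of the proof.

**THEOREM 3.3.** *For every $m\ge2$ there are $k$ and $b>0$ with the following property. For arbitrarily small $\delta>0$, there are a model satisfying the assumptions of section 1 and finitely supported measures $P,Q$ such that*

$$1\le\operatorname{diam}X\le\sqrt m,\qquad \int L\,d(P+Q)\le13,\qquad \ell_\kappa(P,Q)\le\delta,$$

*and*

$$\int_{13\mathbb B}d_H(S(P,c),S(Q,c))\,dc\ge b\,\delta\log\frac1\delta.$$

*Proof.* It suffices to take $m=2$. For larger $m$, multiply $X$ by $[0,1]^{m-2}$ and let the integrand ignore the new variables.

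For an integer $K\ge2$, put $\alpha:=1/(4K^2)$ and $X:=[0,1]\times[0,\alpha]$, with points $(t,a)$. For $1\le i,j\le K$, define

$$a_j:=2^{1-j}\alpha,\qquad t_i:=\frac{i-1}K,\qquad u_i(t):=\frac{t-t_i}K,\qquad t_{ij}:=t_i+\tfrac32Ka_j.$$

Let $\mathcal A:=\{0,a_1,\dots,a_K\}$ and $\delta:=a_K/(16K)$. Then $\log(1/\delta)$ is of order $K$. Consider

$$\begin{aligned}q(t)&:=K^{-2}\sum_{i=1}^K\sum_{j=2}^K|t-t_{ij}|,\\ w(t,a)&:=\operatorname{dist}(a,\mathcal A)+\min\Big\{a,\ \min_i|a-u_i(t)|\Big\},\\ F(t,a)&:=q(t)+w(t,a)/K.\end{aligned}$$

Distinct $u_i(t)$ differ by at least $4\alpha$. The second term of $w$ therefore equals

$$a-\sum_i\max\{0,\,a-|a-u_i(t)|\}.$$

The first term of $w$ is a sum of $K$ tent functions with Lipschitz constant $1$. Hence $F=\sum_{\nu=1}^M\varphi_\nu$, where each $\varphi_\nu$ has a number of pieces bounded independently of $K$, and the Lipschitz constants add up to at most $6$.

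On $\Xi:=\{1,\dots,M\}\times\{0,1\}$, put

$$f_0((\nu,\theta),(t,a)):=M\varphi_\nu(t,a)+\theta\min\{a,\delta\}.$$

Let $P$ and $Q$ be uniform on $\{\theta=0\}$ and $\{\theta=1\}$, respectively. Then $F_P=F$ and $F_Q=F+\min\{a,\delta\}$, and the stated bounds on $X$, $L$, and $\ell_\kappa$ hold.

Fix $\gamma\in[1/(8K),1/(4K)]$, and set

$$\phi(c_1):=v(Q,(c_1,-\gamma))-v(P,(c_1,-\gamma))\ge0.$$

For $j\ge2$, let $s_{ij}$ be the left derivative of $q$ at $t_{ij}$. We claim that

$$\phi(-s_{ij})\ge\delta,\qquad \phi(-s_{ij}-K^{-2})=0.\tag{3.1}$$

Let $c_1=-s_{ij}$. The minimum $\mu$ of $q(t)+c_1t$ is attained at $t_i+Ka_j$, and $w(t_i+Ka_j,a_j)=0$. The $Q$-objective at this point equals $\mu-\gamma a_j+\delta<\mu$. At every point with $a\le\delta$, it is at least $\mu+(1-\gamma)a\ge\mu$. Thus every $Q$-minimizer has $a>\delta$, which proves the first claim.

Let $c_1=-s_{ij}-K^{-2}$, and put $u^*:=\frac32a_j\in(0,\alpha)$. Then

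$$q(t)+c_1t\ge q(t_{ij})+c_1t_{ij}+|u_i(t)-u^*|/K.$$

We check that

$$w(t,a)+|u_i(t)-u^*|\ge a/4\qquad\text{on }X.\tag{3.2}$$

There are three cases for the minimum in the definition of $w$.

- If it equals $a$, then (3.2) is clear.
- If it equals $|a-u_{i'}(t)|$ with $i'\ne i$, the left-hand side is at least $4\alpha-|a-u^*|\ge3\alpha$.
- If it equals $|a-u_i(t)|$, the left-hand side is at least $\operatorname{dist}(a,\mathcal A)+|a-u^*|$. Since $\operatorname{dist}(u^*,\mathcal A)=u^*/3$, this is at least $\max\{u^*/3,|a-u^*|\}\ge a/4$.

As $\gamma\le1/(4K)$, inequality (3.2) shows that $(t_{ij},0)$ is a $P$-minimizer. At this point $F_Q=F_P$, which proves the second claim.

The $K(K-1)$ intervals $[-s_{ij}-K^{-2},-s_{ij}]$ are disjoint and lie in $[-1,1]$. By (3.1), the variation of $\phi$ on $[-1,1]$ is at least $K(K-1)\delta$. Integrating over $\gamma$ and using (2.2), we obtain

$$\int_{13\mathbb B}d_H(S(P,c),S(Q,c))\,dc\ge\frac{(K-1)\delta}8.\qquad∎$$

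## 4. Stability of two-stage mixed-integer models.

Let $X$ be a bounded set described by linear inequalities and integrality conditions on some of the variables. We consider (1.1) with

$$f_0(\xi,x):=\min\big\{q(\xi)y+\bar q(\xi)z:\ W(\xi)y+\bar W(\xi)z=h(\xi)-T(\xi)x,\ y\in\mathbb R_+^{\bar m},\ z\in Z\big\},\tag{4.1}$$

where $Z$ is a nonempty finite set of integer vectors. All data, including both recourse matrices, may depend affinely on $\xi$. The dual feasible set of the continuous part is

$$D(\xi):=\{u:W(\xi)^\top u\le q(\xi)\}.$$

We use the following conditions.

(A1) *Relatively complete continuous recourse*: $h(\xi)-T(\xi)x-\bar W(\xi)z\in W(\xi)\mathbb R^{\bar m}_+$ for all $(\xi,x,z)\in\Xi\times X\times Z$.

(A2) *Dual feasibility*: $D(\xi)\neq\emptyset$ for all $\xi\in\Xi$.

Condition (A1) holds, for instance, if every equation has slack variables of both signs. It excludes the discontinuities of Example 3.2. It does not make $f_0(\xi,\cdot)$ convex.

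**THEOREM 4.1.** *Let* (A1) *and* (A2) *hold. Then Theorem 2.4 and Corollary 2.5 apply to* (4.1)*, with a constant $C$ that depends only on $X$, $\bar m$, and the cardinality of $Z$.*

*Proof.* By duality,

$$f_0(\xi,x)=\min_{z\in Z}\Big\{\bar q(\xi)z+\max_{u\in D(\xi)}u\big(h(\xi)-T(\xi)x-\bar W(\xi)z\big)\Big\}.\tag{4.2}$$

This is a semialgebraic function of the data, so it is measurable in $\xi$.

The polyhedron $D(\xi)$ has at most $2^{\bar m}$ minimal faces. The maximum in (4.2) is finite, and it may be restricted to one point from each of these faces. Thus $f_0(\xi,\cdot)$ is formed by minima and maxima from at most $|Z|2^{\bar m}$ affine functions.

The set $X$ is a finite union of polytopes. The hyperplanes on which two of the affine functions coincide cut it into polytopes on which $f_0(\xi,\cdot)$ is affine. Their number, and the number of their inequalities, are bounded in terms of $X$, $\bar m$, and $|Z|$. ∎

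The entries of the random matrices affect (2.7) only through $L$ and $\kappa$. We now pass to a standard metric. Let $\mathcal P_r(\Xi)$ be the set of probability measures with finite $r$th moment, and put

$$c_r(\xi,\xi'):=\max\{1,|\xi|,|\xi'|\}^{r-1}|\xi-\xi'|.$$

The Fortet–Mourier metric $\zeta_r(P,Q)$ is the supremum of $|\int g\,d(P-Q)|$ over all $g$ with $|g(\xi)-g(\xi')|\le c_r(\xi,\xi')$. The next condition is the polynomial case of the one introduced in [14, Proposition 3.3].

(A3) The sets $D(\xi)$ are nonempty and bounded, and there are $r\ge2$ and $K>0$ such that $d_H(D(\xi),D(\xi'))\le Kc_{r-1}(\xi,\xi')$ on $\Xi\times\Xi$.

*Example* 4.2. Let $W(\xi)=(W_0(\xi),I,-I)$. Let the slack variables have a fixed cost $M>0$, and let the remaining costs $q_0(\xi)$ be bounded below on $\Xi$ by a positive number. Then

$$D(\xi)=\{u:\|u\|_\infty\le M,\ W_0(\xi)^\top u\le q_0(\xi)\}.$$

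There is a constant $K_0$ such that $u\in D(\xi)$ implies $u/(1+K_0|\xi-\xi'|)\in D(\xi')$. Hence (A3) holds with $r=2$, even if every entry of $W_0$ is random.

**COROLLARY 4.3.** *Let* (A3) *hold, and let $P\in\mathcal P_r(\Xi)$ and $R>0$. There is a constant $C$, depending only on the model, on $R$, and on the $r$th moment of $P$, such that*

$$\int_{R\mathbb B}d_H(S(P,c),S(Q,c))\,dc\le C\,\delta\Big(1+\log\frac1\delta\Big)^{m-1}$$

*whenever $\delta\in(0,1]$, $Q\in\mathcal P_r(\Xi)$, and $\zeta_r(P,Q)\le\delta$.*

*Proof.* Since $D(\xi)$ is nonempty and bounded, duality gives (A1) and (A2). By (A3), $D(\xi)$ lies in a ball about the origin whose radius is a constant multiple of $\max\{1,|\xi|\}^{r-1}$. The inner maximum in (4.2) is the support function of $D(\xi)$, evaluated at a vector that is affine in $\xi$. As $X$ and $Z$ are bounded, there is a constant $K_1$ with

$$|f_0(\xi,x)-f_0(\xi',x)|\le K_1c_r(\xi,\xi'),\qquad |f_0(\xi,x)|+L(\xi)\le K_1\max\{1,|\xi|\}^r.$$

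In particular, $\mathcal P_r(\Xi)\subset\mathcal P_{\mathcal F}$.

The function $\kappa(\xi,\xi')+|\xi-\xi'|$ is a continuous metric bounded by $(2K_1+1)c_r$. By the Kantorovich–Rubinstein theorem [20, Theorem 1.14], its optimal transport cost is the supremum of $\int g\,d(P-Q)$ over the functions $g$ that are $1$-Lipschitz for this metric. Hence

$$\ell_\kappa(P,Q)\le(2K_1+1)\,\zeta_r(P,Q).$$

The function $|\xi|^r/r$ is admissible in the definition of $\zeta_r$. The $r$th moment of $Q$ therefore exceeds that of $P$ by at most $r$. We can thus choose $\Lambda\ge R$, independently of $Q$, such that $\int L\,d(P+Q)\le\Lambda$ and $2K_1+1\le\Lambda\operatorname{diam}X$. Theorem 4.1, with $(2K_1+1)\delta$ in place of $\delta$, yields the assertion. ∎

Risk aversion can be included if the risk level is averaged as well. Let (A3) hold and $\Xi$ be bounded, so that $|f_0|\le M$ for some $M$. By the formula in [15], minimizing $cx$ plus the average value-at-risk of $f_0(\cdot,x)$ at level $\alpha$ amounts to solving

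$$\min\Big\{\alpha cx+\alpha t+\int_\Xi\max\{0,f_0(\xi,x)-t\}\,P(d\xi):\ x\in X,\ |t|\le M\Big\}.$$

This problem has the form (1.1) in dimension $m+1$, with cost vector $(\alpha c,\alpha)$. The map $(c,\alpha)\mapsto(\alpha c,\alpha)$ has Jacobian $\alpha^m$. For any $\alpha_0\in(0,1)$, the estimate of Corollary 4.3 therefore holds for the integral over $(c,\alpha)\in R\mathbb B\times[\alpha_0,1]$. The exponent becomes $m$, and the constant also depends on $\alpha_0$.

## 5. Discrete approximations of two-stage models.

Scenario reduction methods such as [6] construct a discrete measure $Q$ by making a transport or Fortet–Mourier distance to $P$ small. Under (A3), Corollary 4.3 shows that $\zeta_r(P,Q)$ controls the mean error of the computed decision almost linearly. Along a prescribed sequence of approximations, it also gives a rate for almost every individual cost vector.

**COROLLARY 5.1.** *Let* (A3) *hold. Let $P,Q_1,Q_2,\ldots\in\mathcal P_r(\Xi)$ be chosen independently of $c$, with $\zeta_r(P,Q_\nu)\le\delta_\nu\in(0,1]$. Then, for almost every $c\in\mathbb R^m$,*

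$$d_H(S(P,c),S(Q_\nu,c))=o\Big(\nu^2\,\delta_\nu\Big(1+\log\frac1{\delta_\nu}\Big)^{m-1}\Big)\qquad(\nu\to\infty).$$

*Proof.* Divide the left-hand side by the stated rate and sum over $\nu$. By Corollary 4.3, the integral of this series over $R\mathbb B$ is at most $C\sum_\nu\nu^{-2}$. Its terms therefore tend to zero almost everywhere on $R\mathbb B$, for every $R$. ∎

Suppose, for example, that $\Xi\subset\mathbb R^s$ is bounded. Concentrating the mass of each cell of a regular grid at one of its points in $\Xi$ gives a measure with at most $N$ atoms and $\zeta_r$-distance $O(N^{-1/s})$ from $P$. The mean error of the global minimizers is then

$$O\big(N^{-1/s}(\log N)^{m-1}\big).$$

Inserting the same distance into the general square root estimate gives only $O(N^{-1/(2s)})$. Along $N=2^\nu$, the error is $o(N^{-1/s}(\log N)^{m+1})$ for almost every $c$.

## 6. Conclusions.

The Lipschitz estimate of [14] requires convexity and a positive tolerance $\varepsilon$. For continuous piecewise linear integrands with boundedly many pieces, Theorem 2.4 removes both requirements. The price is an average over the linear costs, a transport distance in place of the uniform one, and a logarithmic factor. Section 3 shows that none of the three can be avoided when $m\ge2$. The constant obtained grows quickly with $m$ and $k$, so the theorem identifies the order of stability and is not meant as a numerical error bound.

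Two questions remain open. For $m\ge3$, the optimal power of the logarithm lies between $1$ and $m-1$, and we have not determined it. The proof also uses that the integrand bends only along hyperplanes, because the coordinate normal to a hyperplane is itself one of the linear perturbations. It does not decide whether (2.7) extends to nonconvex semialgebraic integrands whose pieces have curved boundaries.

## REFERENCES

[1] N. Agarwal, A. Gonen, and E. Hazan, *Learning in non-convex games with an optimization oracle*, in Proceedings of the Conference on Learning Theory, Proc. Mach. Learn. Res. 99, 2019, pp. 18–29.

[2] D. Bertsimas and N. Mundru, *Optimization-based scenario reduction for data-driven two-stage stochastic optimization*, Oper. Res., 71 (2023), pp. 1343–1361.

[3] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, *Boundary measures for geometric inference*, Found. Comput. Math., 10 (2010), pp. 221–240.

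[4] M. Claus and K. Spürkel, *Strong Convexity for Risk-Averse Two-Stage Models with Fixed Complete Linear Recourse*, preprint, arXiv:1812.08109, 2018.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[6] J. Dupačová, N. Gröwe-Kuska, and W. Römisch, *Scenario reduction in stochastic programming: An approach using probability metrics*, Math. Program., 95 (2003), pp. 493–511.

[7] C. Fefferman and E. M. Stein, *Some maximal inequalities*, Amer. J. Math., 93 (1971), pp. 107–115.

[8] N. Peyrousset and B. Tran, *Stability of Two-Stage Stochastic Programs Under Problem-Dependent Costs*, preprint, arXiv:2603.08087, 2026.

[9] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*, Wiley, Chichester, UK, 1988.

[10] W. Römisch, *Stability of stochastic programming problems*, in Stochastic Programming, A. Ruszczyński and A. Shapiro, eds., Handbooks Oper. Res. Management Sci. 10, Elsevier, Amsterdam, 2003, pp. 483–554.

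[11] W. Römisch and R. Schultz, *Stability of solutions for stochastic programs with complete recourse*, Math. Oper. Res., 18 (1993), pp. 590–609.

[12] W. Römisch and R. Schultz, *Lipschitz stability for stochastic programs with complete recourse*, SIAM J. Optim., 6 (1996), pp. 531–547.

[13] W. Römisch and S. Vigerske, *Quantitative stability of fully random mixed-integer two-stage stochastic programs*, Optim. Lett., 2 (2008), pp. 377–388.

[14] W. Römisch and R. J.-B. Wets, *Stability of ε-approximate solutions to convex stochastic programs*, SIAM J. Optim., 18 (2007), pp. 961–979.

[15] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking & Finance, 26 (2002), pp. 1443–1471.

[16] R. Schultz, *Rates of convergence in stochastic programs with complete integer recourse*, SIAM J. Optim., 6 (1996), pp. 1138–1152.

[17] A. Shapiro, *Quantitative stability in stochastic programming*, Math. Programming, 67 (1994), pp. 99–108.

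[18] A. S. Suggala and P. Netrapalli, *Online non-convex learning: Following the perturbed leader is optimal*, in Proceedings of the Conference on Algorithmic Learning Theory, Proc. Mach. Learn. Res. 117, 2020, pp. 845–861.

[19] L. Tian and J. O. Royset, *Lipschitzian SLLNs for Random Functions*, preprint, arXiv:2607.20411, 2026.

[20] C. Villani, *Topics in Optimal Transportation*, Grad. Stud. Math. 58, AMS, Providence, RI, 2003.
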